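\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Emp}{\mathbb{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cd}{\longrightarrow_{\mathrm{d}}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A short proof of the limit theorems for the Wasserstein and Zolotarev distances to the exponential class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The distance from the law of photon interarrival times to the exponential class helps to classify X-ray sources. Ba\'{\i}llo, C\'arcamo and Getman found the limit laws of the plug-in estimators of four such distances, and the exact conditions under which the underlying processes converge in $L^1$. We give a short, self-contained proof of their three theorems. One identity, with no remainder term, replaces their case-by-case linearization, and the central limit theorem is used only in finite dimensions. The argument also removes a moment assumption from the Wasserstein theorem, and shows that the processes converge as soon as their norms are bounded in probability.
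\end{abstract}

\noindent\textit{MSC:} {\small Primary 62G20; secondary 60F05, 62G30.}

\section{Introduction and motivation}

Extragalactic X-ray sources tend to emit photons at a steady rate, whereas young stars flare. The times between photons are therefore nearly exponential in the first case, and may be far from exponential in the second. Ba\'{\i}llo, C\'arcamo and Getman \cite{BCG} used this contrast to classify sources in the Orion Nebula region. They measured it with the Wasserstein and Zolotarev distances to a fitted exponential law, and with scale-free versions of both. Theorems 1 and 2 of \cite{BCG} say exactly when the associated error processes converge in $L^1$, and Theorem 3 gives the limit laws of the estimated distances.

The proof in \cite{BCG} splits each of the four processes into up to three terms and establishes eight asymptotic equivalences for them. This involves second-order mean value estimates and the Marcinkiewicz--Zygmund strong law. The convergence of the empirical process in $L^1$ and in a weighted $L^1$ space is then taken from \cite[Theorem 2.1]{dBGM} and \cite[Lemma 2]{BCN}. The converse implications rest on the characterization of the central limit theorem (CLT) in $L^1$ (see \cite[p.~205]{AG}). The passage to the distances uses \cite[Lemma 4]{Carcamo} and the extended continuous mapping theorem. We are not aware of a later proof.

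Here we do not linearize. We keep the difference quotient of the exponential model with respect to its mean, and write each process \emph{exactly} as a fixed function of the empirical process and the sample mean. Exponential laws increase stochastically with their mean, so this quotient is nonnegative. Its integral is explicit, and Scheff\'e's lemma then makes it continuous in $L^1$. Hence there is no remainder to estimate. The remainder was also the reason for the hypothesis $\E X^{4/3}<\infty$ in \cite[Theorem 1]{BCG}, which we can drop.

We need two facts about the empirical process, and prove each in one paragraph (Lemmas \ref{lem:suff} and \ref{lem:nec}). We claim no novelty for these facts or for the devices behind them. In the Wasserstein case both are contained in \cite[Theorem 2.1]{dBGM}; for the weighted and integrated processes, see \cite{BCN} and \cite{Carcamo}. We obtain the first by the classical method of finite-dimensional approximation (see \cite[Section 3]{Billingsley}, and \cite{CK} for general criteria in $L^p$). Another route, followed for a related process in \cite[Section 3.3]{BK}, goes through the CLT in Hilbert space. For the second we combine the scalar CLT with the idea of Jeulin's lemma \cite{Jeulin}, which is to take expectations on an event where a random integral is bounded. Our last step is a direct version of the differentiation of the $L^1$ norm in \cite[Lemma 4]{Carcamo}.

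Section \ref{sec:results} puts the four distances in a common form and states the results. Section \ref{sec:conclusions} summarizes the simplification. The complete proofs are in the Appendix.

\section{Quantifying the departure from the exponential class}\label{sec:results}

Throughout, $X$ is a positive random variable with distribution function $F$ and mean $\mu\in(0,\infty)$, and $G_m(t)=1-e^{-t/m}$ for $m>0$. Functions are defined on $[0,\infty)$, which is also the range of any integral written without limits. We put $\Vert f\Vert_1=\int|f|\in[0,\infty]$.

\subsection{A common form for the metrics}

The Wasserstein and Zolotarev distances from $F$ to $G_\mu$ are
\[
\omega(F,G_\mu)=\int|F-G_\mu|,\qquad
\zeta_2(F,G_\mu)=\int\left|\int_t^\infty(F-G_\mu)\right|\dif t,
\]
and their normalized versions are $\bar\omega=\omega/\mu$ and $\bar\zeta_2=\zeta_2/\mu^2$. To each distance $d$ we attach two integers $r,s$ and an operator $T$:
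\[
\begin{array}{c|cccc}
d & \omega & \bar\omega & \zeta_2 & \bar\zeta_2\\ \hline
(r,s) & (1,0) & (1,1) & (2,0) & (2,2)\\[1mm]
Tf(t) & f(t) & f(t) & \int_t^\infty f & \int_t^\infty f
\end{array}
\]
In all four cases,
\[
d(F,G_\mu)=\Vert g_d\Vert_1,\qquad\text{where}\quad g_d:=\mu^{-s}\,T(F-G_\mu).
\]
Since $\Vert T(1-F)\Vert_1=\E X^r/r$ and $T(1-G_\mu)\in L^1$, we have
\begin{equation}\label{eq:finite}
g_d\in L^1\quad\text{if and only if}\quad \E X^r<\infty.
\end{equation}

\subsection{Large sample behaviour of the plug-in estimators}

Let $F_n$ and $\hat\mu$ be the empirical distribution function and the mean of $n$ independent copies of $X$. (An atom at $0$ may be allowed: the event $\hat\mu=0$ then has probability tending to zero and can be ignored.) The plug-in estimator is $d(F_n,G_{\hat\mu})=\Vert\hat g_d\Vert_1$, where $\hat g_d:=\hat\mu^{-s}\,T(F_n-G_{\hat\mu})$ always belongs to $L^1$. The objects studied in \cite{BCG} are
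\[
\X_{d,n}:=\sqrt n\,(\hat g_d-g_d)\qquad\text{and}\qquad
\delta_n(d,F):=\sqrt n\,\bigl(d(F_n,G_{\hat\mu})-d(F,G_\mu)\bigr).
\]

Let $\B$ be a standard Brownian bridge and $\B_F:=\B\circ F$. The limit processes are
\begin{equation}\label{eq:limits}
\begin{aligned}
\X_{\omega,F}(t)&:=\B_F(t)-\frac{t}{\mu^2}e^{-t/\mu}\int\B_F,\\
\X_{\bar\omega,F}(t)&:=\frac1\mu\left[\B_F(t)+\left(g_{\bar\omega}(t)-\frac{t}{\mu^2}e^{-t/\mu}\right)\int\B_F\right],\\
\X_{\zeta_2,F}(t)&:=\int_t^\infty\B_F-\left(1+\frac t\mu\right)e^{-t/\mu}\int\B_F,\\
\X_{\bar\zeta_2,F}(t)&:=\frac1{\mu^2}\left[\int_t^\infty\B_F+\left(2\mu\,g_{\bar\zeta_2}(t)-\left(1+\frac t\mu\right)e^{-t/\mu}\right)\int\B_F\right].
\end{aligned}
\end{equation}
We say that $X$ belongs to the Lorentz space $\mathcal L^{2r,r}$ if
\[
\int t^{r-1}\sqrt{\Prob(X>t)}\,\dif t<\infty.
\]
This space is $\mathcal L^{2,1}$ for $d=\omega,\bar\omega$ and $\mathcal L^{4,2}$ for $d=\zeta_2,\bar\zeta_2$. Membership implies $\E X^r<\infty$, because $1-F\le\sqrt{1-F}$. We write $\cd$ for convergence in distribution.

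\begin{theorem}\label{thm:process}
Let $X$ be a positive random variable with finite mean $\mu>0$. For each $d\in\{\omega,\bar\omega,\zeta_2,\bar\zeta_2\}$, these three conditions are equivalent:
\begin{enumerate}
\item[(a)] $X\in\mathcal L^{2r,r}$.
\item[(b)] $\X_{d,F}$ is a well-defined centered Gaussian process with paths in $L^1$ a.s., and $\X_{d,n}\cd\X_{d,F}$ in $L^1$.
\item[(c)] $\Vert\X_{d,n}\Vert_1=O_\Prob(1)$.
\end{enumerate}
\end{theorem}

For $r=1$, the equivalence of (a) and (b) is \cite[Theorem 1]{BCG} without the assumption $\E X^{4/3}<\infty$. For $r=2$, it is \cite[Theorem 2]{BCG}. By (c), the processes have no weak limit of any kind in $L^1$ when (a) fails. The next result is \cite[Theorem 3]{BCG}.

\begin{theorem}\label{thm:distance}
Let $d\in\{\omega,\bar\omega,\zeta_2,\bar\zeta_2\}$ and $X\in\mathcal L^{2r,r}$. Then
\[
\delta_n(d,F)\cd\delta_\infty(d,F):=\int_{\{g_d=0\}}|\X_{d,F}|+\int_{\{g_d\ne0\}}\X_{d,F}\,\sgn(g_d).
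\]
\end{theorem}

The two special cases used for inference in \cite[Corollaries 1 and 2]{BCG} follow.

\begin{corollary}\label{cor}
If $F=G_\mu$, then $\sqrt n\,d(F_n,G_{\hat\mu})\cd\mu^{r-s}\Vert\X_{d,G_1}\Vert_1$. If $X\in\mathcal L^{2r,r}$ and $g_d\ne0$ a.e., then $\delta_\infty(d,F)$ is a centered normal variable.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The limit theory of the four distances follows from one identity, equation (\ref{eq:identity}) below. It holds for every $n$ whenever the mean is finite, so it serves for both directions of Theorem \ref{thm:process}. The Lorentz condition enters only through pointwise standard deviations: it is sufficient by dominated convergence and necessary by Fatou's lemma. No CLT in an infinite-dimensional space has to be quoted.

\section*{Appendix}

We use the law of large numbers, the CLT in $\R^k$, and the portmanteau, Slutsky and continuous mapping theorems (see \cite[Sections 2 and 3]{Billingsley}). We also use Scheff\'e's lemma: if $0\le f_j\to f$ pointwise and $\int f_j\to\int f<\infty$, then $\Vert f_j-f\Vert_1\to0$.

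Fix $d$, and let $\Emp_n:=\sqrt n\,(F_n-F)$ be the empirical process. Put $w(t):=(1+t)^{r-1}$, and let $W$ be the space of functions with $\Vert f\Vert_W:=\int w|f|<\infty$. By Fubini's theorem, $T:W\to L^1$ is bounded. Both spaces are separable and our processes have right-continuous paths, so they are Borel random elements whenever their paths lie in the space a.s.

Let $K_m:=T(1-G_m)$, that is, $K_m(t)=m^{r-1}e^{-t/m}$. For $m>0$ define
\[
p_m:=\frac{K_m-K_\mu}{m-\mu},\qquad
q_m:=p_m-\frac{m^s-\mu^s}{m-\mu}\,g_d,\qquad
\Phi(f,m):=m^{-s}\left(Tf-q_m\int f\right).
\]
At $m=\mu$ the quotients are read as derivatives in $m$. Thus $q_\mu=p_\mu-s\mu^{s-1}g_d$, with
\begin{equation}\label{eq:p}
p_\mu(t)=\frac{t}{\mu^2}e^{-t/\mu}\quad(r=1),\qquad
p_\mu(t)=\left(1+\frac t\mu\right)e^{-t/\mu}\quad(r=2),
\end{equation}
and the four formulas in (\ref{eq:limits}) all say that $\X_{d,F}=\Phi(\B_F,\mu)$.

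\begin{lemma}\label{lem:identity}
For every $n$,
\begin{equation}\label{eq:identity}
\X_{d,n}=\Phi(\Emp_n,\hat\mu).
\end{equation}
If $\E X^r<\infty$, then $m\mapsto q_m$ is continuous from $(0,\infty)$ to $L^1$, and hence $\Phi$ is continuous from $W\times(0,\infty)$ to $L^1$.
\end{lemma}

\begin{proof}
By definition, $\hat\mu^s\hat g_d-\mu^sg_d=T(F_n-F)+K_{\hat\mu}-K_\mu$. Subtracting $(\hat\mu^s-\mu^s)g_d$ gives
\[
\hat\mu^s(\hat g_d-g_d)=T(F_n-F)+(\hat\mu-\mu)\,q_{\hat\mu}.
\]
This is (\ref{eq:identity}), since $\hat\mu-\mu=-\int(F_n-F)$.

For each $t$, $K_m(t)$ is smooth and nondecreasing in $m$, so $p_m(t)$ is nonnegative and continuous in $m$. From $\int K_m=m^r$, or from (\ref{eq:p}) if $m=\mu$, we get $\int p_m=(m+\mu)^{r-1}$. By Scheff\'e's lemma, $m\mapsto p_m$ is continuous in $L^1$. The other term of $q_m$ is a polynomial in $m$ times $g_d$, and $g_d\in L^1$ by (\ref{eq:finite}).
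\end{proof}

The next two lemmas concern the empirical process alone.

\begin{lemma}\label{lem:suff}
If $X\in\mathcal L^{2r,r}$, then $\B_F$ is a centered Gaussian element of $W$, and $\Emp_n\cd\B_F$ in $W$.
\end{lemma}

\begin{proof}
For $k\in\mathbb N$, let $\tau_k(t):=\lceil kt\rceil/k$ if $t\le k$, and $\tau_k(t):=\infty$ otherwise. Let $Z$ be $\Emp_n$ or $\B_F$, and set $Z(\infty)=0$ and $F(\infty)=1$. For $t\le u\le\infty$, the increment $Z(u)-Z(t)$ is centered with variance $v(1-v)\le v$, where $v=F(u)-F(t)$. Therefore
\[
\E\Vert Z-Z\circ\tau_k\Vert_W\le\varepsilon_k:=\int w\,\sqrt{F\circ\tau_k-F}.
\]
The integrand is at most $w\sqrt{1-F}\in L^1$ and tends to $0$ by the right continuity of $F$, so $\varepsilon_k\to0$. Now $Z\circ\tau_k$ is a step function supported in $[0,k]$, given by a fixed linear map of the vector $(Z(j/k))_{0\le j\le k^2}$. In particular $Z\in W$ a.s., and $\B_F$ is centered Gaussian in $W$, as the limit in mean of $\B_F\circ\tau_k$. The multivariate CLT gives $\Emp_n\circ\tau_k\cd\B_F\circ\tau_k$ in $W$ for each $k$. Hence, for every bounded $1$-Lipschitz $\psi:W\to\R$,
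\[
\limsup_{n\to\infty}|\E\psi(\Emp_n)-\E\psi(\B_F)|\le2\varepsilon_k.
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:nec}
If $\E X^r<\infty$ and $\Vert T\Emp_n\Vert_1=O_\Prob(1)$, then $X\in\mathcal L^{2r,r}$.
\end{lemma}

\begin{proof}
The variable $Y_t:=(X-t)^{r-1}I_{\{X>t\}}$ has a finite standard deviation $\sigma(t)$, and $-\sqrt n\,T\Emp_n(t)$ is a sum of $n$ independent copies of $Y_t-\E Y_t$. A standard normal variable lies outside $[-1,1]$ with probability greater than $0.3$. So, by the CLT (or trivially, if $\sigma(t)=0$), for each $t$ we have
\[
\Prob\bigl(|T\Emp_n(t)|\ge\sigma(t)\bigr)\ge0.3\quad\text{for all large }n.
\]
Choose $M<\infty$ such that $A_n:=\{\Vert T\Emp_n\Vert_1\le M\}$ has probability at least $0.9$ for all large $n$. The intersection of the two events eventually has probability at least $0.2$. By Fubini's theorem and Fatou's lemma,
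\[
M\ge\liminf_{n\to\infty}\int\E\bigl(|T\Emp_n(t)|\,I_{A_n}\bigr)\,\dif t\ge0.2\int\sigma(t)\,\dif t.
\]
The Cauchy--Schwarz inequality gives $(\E Y_t)^2\le(1-F(t))\,\E Y_t^2$, and so
\[
\sigma(t)^2\ge F(t)\,\E Y_t^2\ge F(t)\,t^{2r-2}\,\Prob(X>2t).
\]
Since $F(t)\to1$, we conclude that $\int t^{r-1}\sqrt{\Prob(X>2t)}\,\dif t<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
Assume (a). By Lemma \ref{lem:suff}, the law of large numbers and Slutsky's theorem, $(\Emp_n,\hat\mu)\cd(\B_F,\mu)$. By Lemma \ref{lem:identity} and the continuous mapping theorem,
\[
\X_{d,n}=\Phi(\Emp_n,\hat\mu)\cd\Phi(\B_F,\mu)=\X_{d,F}\quad\text{in }L^1.
\]
The limit is centered Gaussian because $\Phi(\cdot,\mu)$ is linear and bounded. This proves (b), and (b) clearly implies (c).

Assume (c). As $\hat g_d\in L^1$, this forces $g_d\in L^1$, so $\E X^r<\infty$ by (\ref{eq:finite}). Put $V_n:=\sqrt n\,(\hat\mu-\mu)=-\int\Emp_n$. Lemma \ref{lem:identity} shows that $q_{\hat\mu}\to q_\mu$ in $L^1$ a.s., and that
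\begin{equation}\label{eq:bounded}
\Vert T\Emp_n+V_n\,q_{\hat\mu}\Vert_1=\hat\mu^s\,\Vert\X_{d,n}\Vert_1=O_\Prob(1).
\end{equation}
It suffices to prove that $V_n=O_\Prob(1)$, for then $\Vert T\Emp_n\Vert_1=O_\Prob(1)$ and Lemma \ref{lem:nec} gives (a). If $r=2$, this holds because $\E X^2<\infty$. If $r=1$, then $\int g_d=0$, since $F$ and $G_\mu$ have the same mean. Thus $\int q_\mu=1$, and we can fix $a<\infty$ with $\int_0^aq_\mu>0$. As $\E\int_0^a|\Emp_n|\le a$, (\ref{eq:bounded}) yields $V_n\int_0^aq_{\hat\mu}=O_\Prob(1)$. The last integral converges a.s.\ to a positive constant, so $V_n=O_\Prob(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
Write $g=g_d$, and consider the Lipschitz functionals on $L^1$
\[
\rho(f):=\int_{\{g=0\}}|f|+\int_{\{g\ne0\}}f\,\sgn(g),\qquad
R_k(f):=2\int_{\{g\ne0\}}(|f|-k|g|)_+.
\]
For real $x$ and $y\ne0$ we have
\[
0\le|x+y|-|y|-x\sgn(y)=2\bigl(-x\sgn(y)-|y|\bigr)_+\le2(|x|-|y|)_+.
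\]
Since $\delta_n(d,F)=\int\bigl(|\X_{d,n}+\sqrt n\,g|-|\sqrt n\,g|\bigr)$, it follows that
\[
0\le\delta_n(d,F)-\rho(\X_{d,n})\le R_k(\X_{d,n}),\qquad n\ge k^2.
\]
By Theorem \ref{thm:process} and the portmanteau theorem, for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\Prob\bigl(|\delta_n(d,F)-\rho(\X_{d,n})|\ge\varepsilon\bigr)\le\Prob\bigl(R_k(\X_{d,F})\ge\varepsilon\bigr).
\]
The right-hand side tends to $0$ as $k\to\infty$, because $R_k(f)\to0$ for each $f\in L^1$ by dominated convergence. Therefore
\[
\delta_n(d,F)=\rho(\X_{d,n})+o_\Prob(1)\cd\rho(\X_{d,F})=\delta_\infty(d,F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $F=G_\mu$, then $g_d=0$, and (\ref{eq:limits}) gives $\X_{d,G_\mu}(\mu t)=\mu^{r-1-s}\,\X_{d,G_1}(t)$. The first claim now follows from Theorem \ref{thm:distance}. If $g_d\ne0$ a.e., then $\rho$ is linear and bounded, so $\rho(\X_{d,F})$ is centered normal.
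\end{proof}

\begin{thebibliography}{9}

\bibitem{AG}
Araujo, A. and Gin\'e, E. (1980). \textit{The Central Limit Theorem for Real and Banach Valued Random Variables}. Wiley.

\bibitem{BCG}
Ba\'{\i}llo, A., C\'arcamo, J. and Getman, K. (2016). New distance measures for classifying X-ray astronomy data into stellar classes. arXiv:1603.06806.

\bibitem{BCN}
Ba\'{\i}llo, A., C\'arcamo, J. and Nieto, S. (2015). A test for convex dominance with respect to the exponential class based on an $L^1$ distance. \textit{IEEE Trans. Reliab.} 64, 71--82.

\bibitem{BK}
Beare, B.~K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

\bibitem{Billingsley}
Billingsley, P. (1999). \textit{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem{Carcamo}
C\'arcamo, J. (2017). Integrated empirical processes in $L^p$ with applications to estimate probability metrics. \textit{Bernoulli} 23, 3412--3436.

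\bibitem{CK}
Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \textit{Stochastic Process. Appl.} 21, 305--317.

\bibitem{dBGM}
del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \textit{Ann. Probab.} 27, 1009--1071.

\bibitem{Jeulin}
Jeulin, T. (1982). Sur la convergence absolue de certaines int\'egrales. In \textit{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. 920, 248--256. Springer.

\end{thebibliography}

\end{document}
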